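\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\erfinv}{erfinv}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Partial $\ell_1$ optimization in random linear systems -- large deviations from the optimal basis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\textbf{Abstract}}\vspace{0.1in}

The partial $\ell_1$ heuristic seeks a sparse solution of an under-determined linear system when a part of the support is known. For large Gaussian systems, Stojnic determined the exponential rate of its failure probability above the phase transition (PT) and of its success probability below it. We give a short proof of this large deviation principle (LDP). Success is decided by the value of one linear program, and a sum over the possible optimal bases gives the exact law of that value. Cram\'er's theorem for real random variables then yields both rates, with matching upper and lower bounds. The proof uses neither Gaussian comparison inequalities nor integral geometry, and it covers the standard and the hidden partial $\ell_1$ as well.

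\vspace{0.2in}\noindent\textbf{Index Terms: Large deviations; phase transitions; partial $\ell_1$; random linear programs.}

\section{Introduction}

Let $A$ be an $m\times n$ matrix with i.i.d. standard normal entries. Let $\tilde\x\in\mathbb R^n$ be a fixed vector with support $K$, where $|K|=k<m<n$, and set $\y=A\tilde\x$. Almost surely, $\y$ lies outside the span of every set of at most $k$ columns that omits a column of $K$. So $\tilde\x$ is the unique solution of
\begin{equation}
\min\ \|\x\|_0\quad\text{subject to}\quad A\x=\y,\label{eq:l0}
\end{equation}
where $\|\x\|_0$ counts the nonzero entries. When a set $\Pi\subset K$ is known in advance, a natural convex substitute for (\ref{eq:l0}) is the \emph{partial} $\ell_1$ \cite{VasLu,StoICASSP},
\begin{equation}
\min\ \sum_{i\notin\Pi}|\x_i|\quad\text{subject to}\quad A\x=\y.\label{eq:pl1}
\end{equation}
The choice $\Pi=\emptyset$ gives the standard $\ell_1$. We write $P_{cor}$ for the probability that $\tilde\x$ is the unique solution of (\ref{eq:pl1}), and $P_{err}=1-P_{cor}$. All limits are taken in the linear regime
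\begin{equation}
\frac mn\to\alpha,\qquad\frac kn\to\beta,\qquad\frac{|\Pi|}{k}\to\eta,\qquad 0<\beta<\alpha<1,\quad 0\le\eta<1.\label{eq:regime}
\end{equation}

The PT was located in \cite{Donoho,StoVarious} for the standard $\ell_1$ and in \cite{StoICASSP,StoBetter} for the partial $\ell_1$. The exponential rates of $P_{err}$ and $P_{cor}$ are due to Stojnic, in \cite{StoStandard} for the standard $\ell_1$ and in \cite[Theorem 8]{StoLDP} for the partial $\ell_1$. The latter theorem is the one we prove. The argument in \cite{StoLDP} first bounds the probabilities through a Gaussian comparison and an optimization in three variables. The exact rates then come from high-dimensional geometry \cite{StoEquiv,StoFinite}. On that route, which goes back to \cite{Donoho}, the conic Crofton formula expresses $P_{err}$ as a sum over the faces of a cone. One computes the internal and external angles of these faces, finds their asymptotics, and locates the dominant face dimension.

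Here we replace all of this with the optimality condition of linear programming. The outcome is an exact formula, Theorem \ref{thm:exact}, in which $P_{err}$ and $P_{cor}$ are integrals of the same positive measure over two complementary intervals. The exponent of this measure increases up to one point and decreases after it. That point gives the PT, and the value of the exponent at the common endpoint of the intervals gives the LDP. Apart from calculus, linear algebra and basic facts about Gaussian vectors, the only result we quote is Cram\'er's theorem.

Several of the ingredients have a history. Summing over candidate facets or bases is the method of R\'enyi and Sulanke \cite{RS} and Efron \cite{Efron} for random polytopes, and of Borgwardt \cite{Borgwardt} for random linear programs. Fleury \cite{Fleury} found the law of a facet of the symmetric Gaussian polytope, and Kur and Pathak \cite{KP} used it to study minimum $\ell_1$-norm interpolation without Gaussian comparison. Face probabilities of Gaussian polytopes were reduced to the absorption of a scaled Gaussian point in \cite{HMR}. These absorption probabilities, which are non-symmetric analogues of the one in Theorem \ref{thm:exact}, were computed through the Crofton formula in \cite{KZ}. Dual certificates, and the inverse Wishart law for their length, are familiar in sparse recovery \cite{Fuchs,Wainwright}. Finally, large deviations of half-normal sums already appear in Donoho's analysis of internal angles \cite{Donoho}, and our functions $f$ and $h$ below are, up to an additive constant, the two angle exponents of \cite{StoLDP}. Our contribution is the direct route from (\ref{eq:pl1}) to these exponents.

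Section \ref{sec:pt} recalls the PT and sets up the notation. Section \ref{sec:ldp} proves the LDP, and Section \ref{sec:hidden} transfers it to the hidden partial $\ell_1$.

\section{Partial $\ell_1$ -- phase transitions}\label{sec:pt}

We use $\erf(y)=\frac2{\sqrt\pi}\int_0^ye^{-t^2}dt$, its inverse $\erfinv$, and $\erfc=1-\erf$. The following known theorem describes the threshold that separates the two tails. We will not assume it, and it will follow from the LDP.

\begin{theorem}[\cite{StoICASSP,StoBetter} Partial $\ell_1$'s weak PT]\label{thm:pt}
For $\alpha\in(\beta,1)$ set
\begin{equation}
q\triangleq\erfinv\left(\frac{1-\alpha}{1-\beta}\right),\qquad
\psi^{(p)}_{\beta,\eta}(\alpha)\triangleq\frac{(1-\beta)e^{-q^2}}{(\alpha-\eta\beta)\sqrt\pi\,q},\label{eq:psi}
\end{equation}
and let $\alpha_w$ solve $\psi^{(p)}_{\beta,\eta}(\alpha_w)=1$. In the regime (\ref{eq:regime}), $P_{err}$ is exponentially small if $\alpha>\alpha_w$, and $P_{cor}$ is exponentially small if $\alpha<\alpha_w$.
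\end{theorem}

\subsection{Partial $\ell_1$'s threshold is well defined}\label{sec:unamb}

Throughout the paper we abbreviate
\[
a\triangleq\alpha-\beta,\qquad b\triangleq1-\alpha,\qquad c\triangleq\alpha-\eta\beta>a.
\]
For $y>0$ let
\[
p_0(y)\triangleq\sqrt\pi\,ye^{y^2}\erfc(y)=\int_0^\infty e^{-t-t^2/(4y^2)}dt,\qquad
p_1(y)\triangleq\sqrt\pi\,ye^{y^2}\erf(y).
\]
The integral form comes from writing the variable of integration in $\erfc(y)$ as $y+t/(2y)$. Both functions have positive derivatives; $p_0$ increases from $0$ to $1$, and $p_1$ from $0$ to $\infty$. Since $\erf(q)=b/(a+b)$, we can define
\begin{equation}
u_*\triangleq\frac{a+b}{\sqrt\pi\,qe^{q^2}}=\frac a{p_0(q)}=\frac b{p_1(q)}>a.\label{eq:ustar}
\end{equation}
Then
\[
\frac1{\psi^{(p)}_{\beta,\eta}(\alpha)}=\frac c{u_*}=p_0(q)+\frac{(1-\eta)\beta}{1-\beta}\sqrt\pi\,qe^{q^2}.
\]
As $\alpha$ goes from $\beta$ to $1$, $q$ decreases strictly from $\infty$ to $0$, and so does the right-hand side. Hence $\alpha_w$ exists and is unique, and
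\begin{equation}
\alpha>\alpha_w\iff c<u_*,\qquad\qquad\alpha<\alpha_w\iff c>u_*.\label{eq:sides}
\end{equation}

\section{Partial $\ell_1$ -- large deviations}\label{sec:ldp}

We first compute $P_{err}$ and $P_{cor}$ in finite dimensions and then pass to the exponents. Set
\[
s\triangleq k-|\Pi|\ge1,\qquad r\triangleq m+1-k,\qquad d\triangleq n-m-1.
\]
We write $A_j$ for the $j$-th column of $A$, and a set in a subscript selects columns or entries.

Let $\e$ be the unit vector with entries $-\sign(\tilde\x_i)/\sqrt s$ on $K\setminus\Pi$ and zeros elsewhere. For small $\w$, moving from $\tilde\x$ to $\tilde\x+\w$ changes the objective of (\ref{eq:pl1}) by $\|\w_{K^c}\|_1-\sqrt s\,\e^T\w$. We therefore consider the linear program
\begin{equation}
V\triangleq\min\{\|\w_{K^c}\|_1:\ A\w=0,\ \e^T\w=1\}.\label{eq:lp}
\end{equation}
If $V<\sqrt s$, some null vector of $A$ makes the change negative. If $V>\sqrt s$, every nonzero null vector makes it positive. Indeed, for $\e^T\w>0$ this is the definition of $V$. For $\e^T\w\le0$ it holds because $A_K$ is almost surely injective, so that $\w_{K^c}\ne0$. By convexity we obtain the usual null-space condition: almost surely,
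\begin{equation}
\text{(\ref{eq:pl1}) fails if }V<\sqrt s,\qquad\text{(\ref{eq:pl1}) succeeds if }V>\sqrt s.\label{eq:nsp}
\end{equation}

\subsection{Finite dimensions}\label{sec:finite}

Call a set $J\subset K^c$ of size $r$ a \emph{basis}. There are $\binom{r+d}{r}$ bases. For each of them, $C\triangleq A_{K\cup J}$ is an $m\times(m+1)$ Gaussian matrix. By rotational invariance, its kernel is distributed as the line spanned by a standard normal vector. Consequently, almost surely exactly one feasible point $\w^J$ of (\ref{eq:lp}) is supported in $K\cup J$, and all its entries in $J$ are nonzero. Since $\e$ is a unit vector supported in $K$, the value $V_J\triangleq\|\w^J_J\|_1$ has the law of
\begin{equation}
W\triangleq\frac{|g_1|+\dots+|g_r|}{|g_0|},\qquad g_0,\dots,g_r\text{ i.i.d. standard normal}.\label{eq:W}
\end{equation}

\subsubsection{The optimal basis}

Let $\bv\in\mathbb R^{K\cup J}$ equal $-V_J\e$ on $K$ and $\sign(\w^J)$ on $J$. It is orthogonal to $\w^J$, hence to $\ker C$, so $C^T\z=\bv$ has a unique solution $\z$. Every feasible $\w$ satisfies $0=\z^TA\w=-V_J+\sum_{j\notin K}(\z^TA_j)\w_j$, and therefore
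\begin{equation}
\|\w_{K^c}\|_1-V_J=\sum_{j\notin K}\left(|\w_j|-(\z^TA_j)\w_j\right).\label{eq:gap}
\end{equation}
Call $J$ \emph{good} if $|\z^TA_j|<1$ for all $d$ indices $j\notin K\cup J$. We claim that \emph{almost surely exactly one basis is good, and $V=V_J$ for that basis}. This is the stopping rule of the simplex method, and we include the verification.

If $J$ is good, every term in (\ref{eq:gap}) is nonnegative, and the sum is positive unless $\w$ is supported in $K\cup J$. So $\w^J$ is the unique minimizer. As $\w^J$ determines $J$, at most one basis is good.

For existence, take a minimizer $\w$ with the fewest nonzero entries outside $K$. Suppose there are more than $r$ of them. Then the $m+1$ equations $A\h=0$, $\e^T\h=0$ have a nonzero solution supported in $K\cup\supp(\w)$, and $\h_{K^c}\neq0$ because $A_K$ is injective. Along $\w+t\h$ the objective is affine, hence constant by optimality, until a further entry outside $K$ vanishes. This contradicts the choice of $\w$. Thus $\w=\w^J$ for some basis $J$.

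Suppose that for this basis $|\z^TA_j|>1$ for some $j\notin K\cup J$. Give $\w_j$ a small value with the sign of $\z^TA_j$, and restore feasibility by a small change on $K\cup J$. This is possible since $C$ with the row $\e_{K\cup J}^T$ appended is invertible. In (\ref{eq:gap}) the term $j$ becomes negative and all other terms stay zero, contradicting optimality. Ties $|\z^TA_j|=1$ have probability zero for every basis, so $J$ is good and the claim follows.

\subsubsection{The probability that a basis is good}

Fix $J$. Given $C$, the $d$ numbers $\z^TA_j$, $j\notin K\cup J$, are independent centered normals with variance $\|\z\|_2^2$. Since $\|\bv\|_2^2=r+V_J^2$,
\begin{equation}
P(J\text{ is good}\mid C)=\erf\left(\sqrt{\frac Z{r+V_J^2}}\right)^{d},\qquad Z\triangleq\frac{\|\bv\|_2^2}{2\|\z\|_2^2}.\label{eq:good}
\end{equation}
The key fact is that \emph{$Z$ is a standard exponential variable, independent of $V_J$}.

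To see this, put $G=CC^T$ and $U=G^{-1/2}C$, so that $U$ has orthonormal rows. Multiplying $C$ on the right by a fixed orthogonal matrix $O$ preserves its law, fixes $G$, and turns $U$ into $UO$. So $U$ is uniformly distributed given $G$, and the two are independent. Both $V_J$ and $\bv$ are functions of $\ker C=\ker U$. Moreover $\z=G^{-1/2}U\bv$, and $\|U\bv\|_2=\|\bv\|_2$ because $\bv\perp\ker U$. The law of $G$ is invariant under orthogonal conjugation. Hence, given $U$, the variable $2Z$ has the law of $1/(G^{-1})_{11}$. This is the squared distance from the first row of $C$ to the span of the other $m-1$ rows in $\mathbb R^{m+1}$. It is $\chi^2$ with two degrees of freedom, which is twice a standard exponential.

We have arrived at the following exact formula.

\begin{theorem}[Exact law of $V$]\label{thm:exact}
Let $W$ be as in (\ref{eq:W}), let $Z$ be a standard exponential variable, and for $t>0$ let
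\begin{equation}
Q(t)\triangleq E\left[\erf\left(\sqrt{Z/t}\right)^d\right]=\int_0^\infty2ty\,e^{-ty^2}\erf(y)^d\,dy.\label{eq:Q}
\end{equation}
Then, for every Borel set $B$,
\begin{equation}
P(V\in B)=\binom{r+d}r\,E\left[Q(r+W^2)\,\mathbf 1_{\{W\in B\}}\right].\label{eq:exact}
\end{equation}
The choice $B=(0,\sqrt s\,]$ gives $P_{err}$, and $B=(\sqrt s,\infty)$ gives $P_{cor}$.
\end{theorem}
\begin{proof}
Since exactly one basis is good, $P(V\in B)=\sum_JP(J\text{ is good},\,V_J\in B)$. By (\ref{eq:W}), (\ref{eq:good}) and the independence of $Z$ and $V_J$, each term equals the expectation in (\ref{eq:exact}). In particular $V$ has no atoms, and (\ref{eq:nsp}) gives the last statement.
\end{proof}

\subsection{Exponents}\label{sec:exp}

In the regime (\ref{eq:regime}) we have $r/n\to a$, $d/n\to b$, and $c_n\triangleq a(1+s/r)\to c$. Let $F_n$ be the distribution function of $a(1+W^2/r)$, and put
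\[
Q_n(u)\triangleq Q(ru/a),\qquad L_n(u_1,u_2)\triangleq\int_{u_1}^{u_2}Q_n\,dF_n.
\]
In this notation Theorem \ref{thm:exact} reads
\begin{equation}
P_{err}=\binom{r+d}rL_n(a,c_n),\qquad P_{cor}=\binom{r+d}rL_n(c_n,\infty).\label{eq:PL}
\end{equation}
By Stirling's formula,
\begin{equation}
\frac1n\log\binom{r+d}r\to H\triangleq(a+b)\log(a+b)-a\log a-b\log b.\label{eq:H}
\end{equation}
The exponents of $F_n$ and $Q_n$ will be $f$ and $-h$, where
\[
f(u)\triangleq\min_{y\ge0}\left(uy^2+a\log\erfc(y)\right)\quad(u>a),\qquad
h(u)\triangleq\min_{y>0}\left(uy^2-b\log\erf(y)\right)\quad(u>0).
\]
The $y$-derivatives of the two expressions are $2y(u-a/p_0(y))$ and $2y(u-b/p_1(y))$. Each changes sign once, from negative to positive. So the minimizers $y_0(u)$ and $y_1(u)$ are the smooth functions determined by
\begin{equation}
p_0(y_0(u))=\frac au,\qquad p_1(y_1(u))=\frac bu,\label{eq:y01}
\end{equation}
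and the chain rule gives
\begin{equation}
f'(u)=y_0(u)^2>0,\qquad h'(u)=y_1(u)^2>0.\label{eq:der}
\end{equation}
As $u\to\infty$ we have $y_1(u)\to0$, and hence $h(u)\ge-b\log\erf(y_1(u))\to\infty$.

\subsubsection{Handling $F_n$}

We use Cram\'er's theorem in the following form \cite[Section 2.2.1]{DZ}. If $Y_1,Y_2,\dots$ are i.i.d. real random variables with all exponential moments finite, $EY_1>0$ and $P(Y_1<0)>0$, then
\[
\lim_{r\to\infty}\frac1r\log P(Y_1+\dots+Y_r\le0)=\inf_{\lambda\ge0}\log Ee^{-\lambda Y_1}.
\]
Fix $u>a$ and take $Y_i=|g_i|+\sqrt{u/a-1}\,g_i'$, where the $g_i'$ are further independent standard normals. The variable $\sqrt r\,g_0$ is symmetric and has the law of $g_1'+\dots+g_r'$, so
\[
F_n(u)=P\left(\sum_{i=1}^r|g_i|\le\sqrt{r(u/a-1)}\,|g_0|\right)=2P(Y_1+\dots+Y_r\le0).
\]
Completing the square gives $Ee^{-\sqrt2\,yY_1}=e^{uy^2/a}\erfc(y)$. Therefore
\begin{equation}
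\frac1n\log F_n(u)\to f(u).\label{eq:Flim}
\end{equation}

\subsubsection{Handling $Q_n$}

Fix $u>0$ and put $t=ru/a$, so that $t/n\to u$. Restricting the expectation in (\ref{eq:Q}) to $Z\ge ty^2$ gives $Q(t)\ge e^{-ty^2}\erf(y)^d$. For $y=y_1(u)$ this lower bound is $e^{-nh(u)+o(n)}$. In the other direction, let $0<\epsilon<1$. For large $n$ we have $t-1\ge(1-\epsilon)nu$ and $d\ge(1-\epsilon)nb$, so
\[
Q(t)\le e^{-(1-\epsilon)nh(u)}\int_0^\infty2ty\,e^{-y^2}dy=t\,e^{-(1-\epsilon)nh(u)}.
\]
Therefore
\begin{equation}
\frac1n\log Q_n(u)\to-h(u).\label{eq:Qlim}
\end{equation}
Because $F_n$ increases and $Q_n$ decreases, these pointwise limits suffice for Laplace's method.

\begin{theorem}\label{thm:laplace}
For fixed $a\le u_1<u_2\le\infty$,
\[
\lim_{n\to\infty}\frac1n\log L_n(u_1,u_2)=\sup_{u_1<u<u_2}(f-h)(u).
\]
\end{theorem}
\begin{proof}
For $u_1<u<u_2$ we have $L_n(u_1,u_2)\ge Q_n(u)(F_n(u)-F_n(u_1))$. Here $F_n(u_1)=o(F_n(u))$, because $f$ is strictly increasing and $F_n(a)=0$. With (\ref{eq:Flim}) and (\ref{eq:Qlim}) this gives the lower bound.

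For the upper bound, first let $u_2<\infty$. Given $\delta>0$, divide $(u_1,u_2]$ into finitely many intervals $(u',u]$ with $h(u)-h(u')\le\delta$. Each contributes at most $Q_n(u')F_n(u)$, whose exponent is at most $(f-h)(u)+\delta$. If $u_2=\infty$, apply this to $(u_1,R]$ and use $L_n(R,\infty)\le Q_n(R)$, whose exponent $-h(R)$ tends to $-\infty$ as $R\to\infty$.
\end{proof}

\subsection{Upper and lower tail}\label{sec:tails}

The ratio $p_0/p_1=\erfc/\erf$ is strictly decreasing and equals $a/b$ at $q$. Let $a<u<u_*$. Then $y_1(u)>q$ by (\ref{eq:ustar}) and (\ref{eq:y01}), so
\[
p_0(y_1(u))<\frac ab\,p_1(y_1(u))=\frac au=p_0(y_0(u)),
\]
that is, $y_1(u)<y_0(u)$. For $u>u_*$ these inequalities are reversed. By (\ref{eq:der}), $f-h$ is strictly increasing on $(a,u_*]$ and strictly decreasing on $[u_*,\infty)$.

In the upper tail, $\alpha>\alpha_w$, we have $c<u_*$ by (\ref{eq:sides}). For small $\epsilon>0$ and large $n$, $L_n(a,c_n)$ lies between the two numbers $L_n(a,c\pm\epsilon)$. By Theorem \ref{thm:laplace} their exponents are $(f-h)(c\pm\epsilon)$. In the lower tail, $\alpha<\alpha_w$, we have $c>u_*$. Now $L_n(c_n,\infty)$ lies between the two numbers $L_n(c\pm\epsilon,\infty)$, whose exponents are again $(f-h)(c\pm\epsilon)$. Letting $\epsilon\to0$ and using (\ref{eq:PL}) and (\ref{eq:H}), we obtain
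\begin{equation}
H+f(c)-h(c)=
\begin{cases}
\lim_{n\to\infty}\frac1n\log P_{err},&\alpha>\alpha_w,\\[3pt]
\lim_{n\to\infty}\frac1n\log P_{cor},&\alpha<\alpha_w.
\end{cases}\label{eq:rate}
\end{equation}
This is the LDP. It remains to write it in the variables of \cite{StoLDP}.

\begin{theorem}[Partial $\ell_1$'s LDP; Theorem 8 of \cite{StoLDP}]\label{thm:main}
Assume (\ref{eq:regime}), and let $\alpha_w$ be the unique solution of $\psi^{(p)}_{\beta,\eta}(\alpha_w)=1$ in $(\beta,1)$. There are unique $\beta_0,\beta_1\in(-\infty,\alpha)$ such that, with $q_i\triangleq\erfinv\big(\frac{1-\alpha}{1-\beta_i}\big)$,
\begin{equation}
\frac{(1-\beta_1)e^{-q_1^2}}{(\alpha-\eta\beta)\sqrt\pi\,q_1}=1,\qquad
\frac{(\alpha-\beta)(1-\beta_0)e^{-q_0^2}}{(\alpha-\beta_0)(\alpha-\eta\beta)\sqrt\pi\,q_0}=1.\label{eq:b01}
\end{equation}
Set
\begin{equation}
I^{(p)}_{ldp}(\alpha,\beta)\triangleq(\alpha-\eta\beta)\log\frac{q_1}{q_0}+(1-\beta)\log\frac{1-\beta}{1-\beta_1}
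+\beta(1-\eta)\log\frac{(\alpha-\beta)(1-\beta_0)}{(\alpha-\beta_0)(1-\beta_1)}.\label{eq:I}
\end{equation}
Then
\[
\lim_{n\to\infty}\frac{\log P_{err}}n=I^{(p)}_{ldp}(\alpha,\beta)\quad\text{if }\alpha>\alpha_w,\qquad
\lim_{n\to\infty}\frac{\log P_{cor}}n=I^{(p)}_{ldp}(\alpha,\beta)\quad\text{if }\alpha<\alpha_w.
\]
\end{theorem}
\begin{proof}
The map $\beta_i\mapsto q_i$ is a bijection from $(-\infty,\alpha)$ onto $(0,\infty)$, and
\[
\erf(q_1)=\frac b{1-\beta_1},\qquad\erfc(q_0)=\frac{\alpha-\beta_0}{1-\beta_0}.
\]
So (\ref{eq:b01}) says that $p_1(q_1)=b/c$ and $p_0(q_0)=a/c$. By (\ref{eq:y01}), its unique solution is $q_i=y_i(c)$. Dividing the two equations gives
\[
q_0^2-q_1^2=\log\frac{q_1}{q_0}+\log\rho,\qquad
\rho\triangleq\frac{a\erf(q_1)}{b\erfc(q_0)}=\frac{(\alpha-\beta)(1-\beta_0)}{(\alpha-\beta_0)(1-\beta_1)}.
\]
Therefore
\begin{align*}
H+f(c)-h(c)&=c\,(q_0^2-q_1^2)+(a+b)\log(a+b)+a\log\frac{\erfc(q_0)}a+b\log\frac{\erf(q_1)}b\\
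&=c\log\frac{q_1}{q_0}+(a+b)\log\frac{a+b}{1-\beta_1}+(c-a)\log\rho.
\end{align*}
This is (\ref{eq:I}), and (\ref{eq:rate}) completes the proof.
\end{proof}

Theorem \ref{thm:pt} now follows. Indeed, $y_0(u_*)=y_1(u_*)=q$, so the maximum of $H+f-h$ is $H+a\log\erfc(q)+b\log\erf(q)=0$. It is attained only at $u_*$, so the rate is strictly negative when $\alpha\ne\alpha_w$.

We add two comments on the statement. First, the wording of \cite[Theorem 8]{StoLDP} interchanges the descriptions of $P_{err}$ and $P_{cor}$ and points to the standard $\ell_1$ program. We have followed the definitions under which that theorem is derived there. It also names a threshold $\beta_w$, which does not enter its conclusions. Second, the endpoint $\eta=1$ is degenerate. Since $p_0<1$, the equations for $\alpha_w$ and $\beta_0$ then have no solution, and $\Pi=K$ simply gives $P_{err}=0$ because $A_K$ is injective.

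\section{Hidden partial $\ell_1$}\label{sec:hidden}

In the hidden variant \cite{StoBetter} one is given a set $\kappa$ of $k$ indices, only some of which belong to $K$, and one solves
\begin{equation}
\min\ \sum_{i\notin\kappa}|\x_i|\quad\text{subject to}\quad A\x=\y.\label{eq:hl1}
\end{equation}
Let $P^{(hp)}_{cor}$ be the probability that $\tilde\x$ is its unique solution, and let $P^{(hp)}_{err}=1-P^{(hp)}_{cor}$. No further analysis is needed for this problem.

\begin{theorem}[Hidden partial $\ell_1$'s LDP; Theorem 13 of \cite{StoLDP}]
Let $m/n\to\alpha$, $k/n\to\beta^{(hp)}$ and $|K\cap\kappa|/k\to\eta^{(hp)}\in[0,1)$. Set
\[
\beta=(2-\eta^{(hp)})\beta^{(hp)},\qquad\eta=\frac1{2-\eta^{(hp)}},
\]
and assume $0<\beta<\alpha<1$. Then the conclusions of Theorem \ref{thm:main}, with these $\beta$ and $\eta$, hold for $P^{(hp)}_{err}$ and $P^{(hp)}_{cor}$.
\end{theorem}
\begin{proof}
Add the indicator vector of $\kappa\setminus K$ to $\tilde\x$. This translates the feasible set of (\ref{eq:hl1}) along coordinates that the objective ignores, so it does not affect success. The new problem is (\ref{eq:pl1}) with support $K\cup\kappa$ and $\Pi=\kappa$. Since $|K\cup\kappa|/n\to\beta$ and $|\kappa|/|K\cup\kappa|\to\eta$, Theorem \ref{thm:main} applies.
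\end{proof}

The condition $\beta<\alpha$ is the standing assumption of \cite{StoLDP}, read after the change of parameters. If $|K\cup\kappa|>m$, then $A$ has a nonzero null vector supported in $K\cup\kappa$. The objective is affine along it near $\tilde\x$, and so $P^{(hp)}_{cor}=0$.

\section{Conclusion}

The LDP of the partial $\ell_1$ rests on two finite-dimensional facts. The linear program (\ref{eq:lp}) has exactly one optimal basis. For a fixed basis, the normalized length of the dual vector is governed by an exponential variable that is independent of the value of that basis. Together these facts give the law (\ref{eq:exact}), in which the known part of the support enters only through the cut-off $\sqrt s$. Reading this one law on the two sides of the cut-off gives the upper tail, the lower tail and the phase transition, for the standard, the partial and the hidden partial $\ell_1$.

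\begin{thebibliography}{99}

\bibitem{Borgwardt} K.~H. Borgwardt. \emph{The Simplex Method: A Probabilistic Analysis}. Springer, 1987.

\bibitem{DZ} A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}. Second edition, Springer, 1998.

\bibitem{Donoho} D.~L. Donoho. High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension. \emph{Discrete Comput. Geom.}, 35:617--652, 2006.

\bibitem{Efron} B.~Efron. The convex hull of a random set of points. \emph{Biometrika}, 52:331--343, 1965.

\bibitem{Fleury} B.~Fleury. Poincar\'e inequality in mean value for Gaussian polytopes. \emph{Probab. Theory Related Fields}, 152:141--178, 2012.

\bibitem{Fuchs} J.-J. Fuchs. On sparse representations in arbitrary redundant bases. \emph{IEEE Trans. Inform. Theory}, 50:1341--1344, 2004.

\bibitem{HMR} D.~Hug, G.~O. Munsonius, and M.~Reitzner. Asymptotic mean values of Gaussian polytopes. \emph{Beitr\"age Algebra Geom.}, 45:531--548, 2004.

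\bibitem{KZ} Z.~Kabluchko and D.~Zaporozhets. Absorption probabilities for Gaussian polytopes and regular spherical simplices. arXiv:1704.04968, 2017.

\bibitem{KP} G.~Kur and R.~Pathak. Minimum norm interpolation via the local theory of Banach spaces: the role of Gaussianity. arXiv:2607.07694, 2026.

\bibitem{RS} A.~R\'enyi and R.~Sulanke. \"Uber die konvexe H\"ulle von $n$ zuf\"allig gew\"ahlten Punkten. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 2:75--84, 1963.

\bibitem{StoVarious} M.~Stojnic. Various thresholds for $\ell_1$-optimization in compressed sensing. arXiv:0907.3666, 2009.

\bibitem{StoICASSP} M.~Stojnic. Towards improving $\ell_1$ optimization in compressed sensing. \emph{Proc. ICASSP}, 2010.

\bibitem{StoEquiv} M.~Stojnic. A rigorous geometry-probability equivalence in characterization of $\ell_1$-optimization. arXiv preprint, 2013.

\bibitem{StoBetter} M.~Stojnic. Towards a better compressed sensing. arXiv:1306.3801, 2013.

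\bibitem{StoStandard} M.~Stojnic. Random linear systems with sparse solutions -- asymptotics and large deviations. arXiv:1612.06361, 2016.

\bibitem{StoLDP} M.~Stojnic. Partial $\ell_1$ optimization in random linear systems -- phase transitions and large deviations. arXiv:1612.07435, 2016.

\bibitem{StoFinite} M.~Stojnic. Partial $\ell_1$ optimization in random linear systems -- finite dimensions. arXiv:1612.07436, 2016.

\bibitem{VasLu} N.~Vaswani and W.~Lu. Modified-CS: modifying compressive sensing for problems with partially known support. arXiv:0903.5066, 2009.

\bibitem{Wainwright} M.~J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory}, 55:2183--2202, 2009.

\end{thebibliography}

\end{document}
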